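# The Middle Lyapunov Exponent of Randomly Forced Navier–Stokes Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-ordered exponential of the velocity gradient along fluid trajectories is studied for the three-dimensional periodic Navier–Stokes equation. The force is Gaussian, white in time, has cubic symmetry and acts on finitely many modes. It either satisfies one linear isotropy condition or samples an isotropic spectrum in a sufficiently large box. We prove that, at small Reynolds number, the mean middle Lyapunov exponent is strictly positive for every weak solution obeying the energy inequalities. Its leading term is calculated.

For the same forces we then add a sufficiently weak regularization, consisting of a hyperviscosity and a noise in all modes. The Lyapunov exponents of the regularized flow are analytic in the viscosity, and the middle one is non-zero for all viscosities outside a discrete set. Its sign at large Reynolds number is not determined.

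*Keywords:* Lyapunov exponents, T-exponential, stochastic Navier–Stokes equation, time irreversibility

## 1. Introduction

The deformation of a small fluid element is described by the T-exponential of the velocity gradient. In three dimensions it has three Lyapunov exponents $\lambda_1\ge\lambda_2\ge\lambda_3$ with zero sum. The sign of $\lambda_2$ decides whether the element becomes a sheet or a filament, and it enters the decay laws of a passive scalar [1]. Time-reversible statistics give $\lambda_2=0$. Simulations of turbulence give $\lambda_2>0$, with ratios close to $4:1:-5$ [2, 3].

Il'yn, Sirota and Zybin [4] expressed the spectrum of an isotropic $\delta$-correlated matrix process through its cumulant function. In the cubic approximation they found $\lambda_2=2F$, where $F$ measures the third-order correlator, and argued that the direction of the energy flux requires $F>0$. There the statistics of the gradient is prescribed. For a prescribed process with short correlation time, Balkovsky and Fouxon [1] had found that either sign can occur. The sign therefore has to be derived from the equation of motion.

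For that equation, Bedrossian, Blumenthal and Punshon-Smith [5] proved $\lambda_1>0$ in two dimensions and, with hyperviscosity, in three. Their method also applies to the reversible Stokes flow, so it does not detect time asymmetry. To our knowledge, neither the sign of $\lambda_2$ nor the inequality $\lambda_2\ne0$ has been proved for a Navier–Stokes flow.

We obtain two results for white-in-time forces that are isotropic in the sense of Section 2. At small Reynolds number the mean of $\lambda_2$ is positive for the unmodified equation, with no assumption of smoothness or uniqueness. For a weakly regularized equation, $\lambda_2\ne0$ at every viscosity outside a discrete set.

The idea is to compare the flow with its inverse. At the first order where they differ, the difference reduces to a sum over triads of wave vectors. Its terms have both signs, but their average over rotations of the cube is positive. Analyticity in the viscosity then carries the asymmetry beyond perturbation theory.

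## 2. T-exponential of the velocity gradient

Let $\mathbb T^3=(\mathbb R/2\pi\mathbb Z)^3$ carry the normalized measure. Let $H$ be the space of real, divergence-free $L^2$ fields with zero mean, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Put $\|u\|_s=\|(-\Delta)^{s/2}u\|$, and let $B(u,v)$ be the projection of $u\cdot\nabla v$ onto $H$. We consider
$$
du+\big(B(u,u)-\nu\Delta u\big)\,dt=\sigma\,dW. \tag{1}
$$
Here $W$ is a cylindrical Wiener process on $H$, and $\sigma$ multiplies the Fourier mode $p\in\mathbb Z^3\setminus\{0\}$ by $\sigma_p\ge0$.

Throughout, **$\sigma$ is non-zero, has finite support and has cubic symmetry**: $\sigma_p$ is invariant under permutations and sign changes of the coordinates of $p$. For a fixed force, small Reynolds number means large $\nu$. Angular brackets denote expectation.

A *weak solution* is an adapted process on a filtered probability space carrying $W$. Its paths are weakly continuous in $H$, lie in $L^2_{\rm loc}H^1$, and satisfy (1) tested against trigonometric polynomials. We require $\langle\|u(0)\|^4\rangle<\infty$ and, for $n=1,2$ and all $t$,
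$$
\langle\|u(t)\|^{2n}\rangle+2n\nu\int_0^t\langle\|u\|^{2n-2}\|u\|_1^2\rangle
\le\langle\|u(0)\|^{2n}\rangle+n(2n-1)\,{\rm tr}\,\sigma^2\int_0^t\langle\|u\|^{2n-2}\rangle . \tag{2}
$$
Such solutions exist for every initial field in $H$ [6].

By the DiPerna–Lions theorem [7], a divergence-free field in $L^2_{\rm loc}H^1$ has a unique measure-preserving flow $x(t)$. It is the limit in measure of the flows of the mollified fields, so it is jointly measurable and adapted. We take $x(0)$ uniform and independent of everything else, and include it in all averages. Then $\nabla u(t,x(t))$ is locally integrable in time, and
$$
\partial_tQ=\nabla u(t,x(t))\,Q,\qquad Q(0)=1 \tag{3}
$$
defines $Q(t)\in SL_3(\mathbb R)$. For smooth $u$ this is the Jacobi matrix of the flow.

Write the singular values of $Q(t)$ as $e^{t\lambda_i(t)}$, with $\lambda_1(t)\ge\lambda_2(t)\ge\lambda_3(t)$. For a stationary solution, $\lambda_i(t)$ converges to the Lyapunov exponent almost surely and in the mean, by the subadditive ergodic theorem. We do not need stationarity.

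With $\hat p=p/|p|$, put
$$
g_p=\frac{\sigma_p^2}{|p|^2},\qquad g=\sum_pg_p,\qquad
\theta=\frac1g\sum_pg_p\left(\hat p_1^4+\hat p_2^4+\hat p_3^4\right)-\frac35. \tag{4}
$$
The condition $\theta=0$ says that the time-integrated pair correlator of the gradient in the Stokes flow is isotropic. For two wave vectors we write
$$
\mu=\hat p\cdot\hat q,\qquad \kappa=\frac{4|p|^2|q|^2}{(|p|^2+|q|^2)^2}.
$$

**Theorem 1.** *There are constants $a,c,C$, depending only on $\sigma$, such that for $\nu\ge1$ every weak solution of (1) satisfies*
$$
\begin{aligned}
&\limsup_{t\to\infty}\big\langle|\lambda_1(t)-a\nu^{-2}|+|\lambda_3(t)+a\nu^{-2}|\big\rangle\le C\nu^{-5},\\
&\limsup_{t\to\infty}\big\langle|\lambda_2(t)-c\nu^{-5}|\big\rangle\le C\nu^{-8}.
\end{aligned} \tag{5}
$$

*(i) If $\theta=0$, then $a=g/5$ and $c=c_0$, where*
$$
c_0=\frac3{35}\sum_{p\nparallel q}\frac{g_pg_q}{|p|^2+|q|^2}\,\frac{(1-\mu^2)(1-2\mu^2)}{1-\kappa\mu^2}
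\ \ge\ \frac1{70}\sum_{p,q}\frac{g_pg_q}{|p|^2+|q|^2}>0. \tag{6}
$$

*(ii) Let $\sigma_p=\varphi(|p|/L)$, where $\varphi\ge0$ is continuous, non-zero and compactly supported in $(0,\infty)$. Then $5a/g\to1$ and $c/c_0\to1$ as $L\to\infty$, and $a,c>0$ for all large $L$.*

*Whenever $c>0$, we have $\liminf_{t\to\infty}\langle\lambda_2(t)\rangle>0$ for $\nu\ge\nu_0(\sigma)$. Moreover, for every $n$,*
$$
\limsup_{t\to\infty}\mathbf P\big(\lambda_2(t)\le \tfrac12c\nu^{-5}\big)\le C_n(\sigma)\,\nu^{-n}. \tag{7}
$$

After rescaling, case (ii) is a fixed isotropic force spectrum in a box of side $2\pi L$. The threshold $\nu_0$ depends on $L$.

For arbitrary viscosity we use the regularized equation, with $0<\delta\le1$:
$$
du+\big(B(u,u)-\nu\Delta u+\delta(-\Delta)^5u\big)\,dt=\Sigma\,dW,\qquad \Sigma=\sigma+\delta(-\Delta)^{-1}. \tag{8}
$$

**Theorem 2.** *For equation (8), the limits $\lambda_i=\lim_{t\to\infty}\lambda_i(t)$ exist almost surely for every initial field in $H$ and every initial point. They are non-random, independent of the initial data, and real-analytic in $\nu\in[0,\infty)$.*

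*If $c>0$ in Theorem 1, there is $\delta_0(\sigma)>0$ such that, for each $\delta\le\delta_0$, the function $\lambda_2(\nu)$ has only finitely many zeros in any bounded interval. At all other viscosities the flow has no zero Lyapunov exponent.*

Theorem 1 is proved in Sections 3–6, and Theorem 2 in Section 7.

## 3. Polynomial approximation of the flow

The substitution $u(t)\mapsto\nu u(\nu t)$ turns (1) into the same equation with unit viscosity and force $\varepsilon\sigma\,dW$, where $\varepsilon=\nu^{-3/2}\le1$. The original exponents are $\nu$ times the new ones. We use these units until the end of Section 6.

Fix $M\ge5$ and define $Y=(u_1,\dots,u_M)$ by
$$
du_1=\Delta u_1\,dt+\sigma\,dW,\qquad
\partial_tu_j=\Delta u_j-\sum_{i=1}^{j-1}B(u_i,u_{j-i})\quad(j\ge2). \tag{9}
$$
The field $u_j$ lives on the modes that are sums of $j$ forced wave vectors, so $Y$ is a finite-dimensional diffusion. Each equation is linear and stable, with a source polynomial in the preceding fields. By induction, all moments of $Y$ are bounded in time, and from any starting point $Y$ approaches a stationary solution in every $L^p$. The law of this solution is homogeneous and has cubic symmetry.

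Take $Y(0)=0$, and put $U=\sum_j\varepsilon^ju_j$ and $r=u-U$. We show that
$$
\limsup_{T\to\infty}\frac1T\int_0^T\langle\|r\|_1^2\rangle\,dt\le C_M\varepsilon^{2M+2}. \tag{10}
$$

The field $U$ satisfies the equation with the additional force
$$
\rho=\sum_{i,j\le M,\ i+j>M}\varepsilon^{i+j}B(u_i,u_j).
$$
Since $U$ has finitely many modes, Itô's formula applies to $(u,U)$ and $\|U\|^2$. Combine these two identities with (2) for $n=1$. The Itô corrections cancel, and
$$
2\int_0^T\langle\|r\|_1^2\rangle\le\langle\|u(0)\|^2\rangle-2\int_0^T\big\langle(B(r,U),r)+(\rho,r)\big\rangle .
$$
Let $\Gamma=\|\nabla U\|_\infty$. Using $\|r\|\le\|r\|_1$, we obtain
$$
\int_0^T\langle\|r\|_1^2\rangle\le\langle\|u(0)\|^2\rangle+2\int_0^T\big\langle\|\rho\|^2+\Gamma\,\mathbf 1_{\Gamma>1/4}\|r\|^2\big\rangle .
$$
Here $\langle\|\rho\|^2\rangle\le C\varepsilon^{2M+2}$. All moments of $\Gamma/\varepsilon$ are bounded, so $\langle\Gamma^2\mathbf 1_{\Gamma>1/4}\rangle\le C_n\varepsilon^n$ for every $n$. By (2), the long-time average of $\langle\|r\|^4\rangle$ is bounded by a constant depending only on $\sigma$ and $M$. The Cauchy–Schwarz inequality now gives (10).

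## 4. The effective generator

In this section we expand the growth rates of $Q$ and $Q^{-1}$ in powers of $\varepsilon$. We use perturbed test functions, as in the work of Arnold, Papanicolaou and Wihstutz [8].

### 4.1 Lifted vector fields

For a traceless matrix $A$ and a divergence-free field $z$, define operators on functions of $(x,Q)\in\mathbb T^3\times SL_3(\mathbb R)$:
$$
D_Af(Q)=\frac d{dt}f(e^{tA}Q)\Big|_{t=0},\qquad X_z=z(x)\cdot\nabla_x+D_{\nabla z(x)}. \tag{11}
$$
The vector field $X_z$ is the lift of $z$ to frames. It preserves $dx\,dQ$, where $dQ$ is Haar measure, and $[X_y,X_z]=X_{[y,z]}$.

Let $z$ be a homogeneous random trigonometric polynomial with all moments finite. Write $A=\nabla z$, and denote $z\cdot\nabla_x$ by a prime. On functions of $Q$ alone,
$$
X_z^2=D_A^2+D_{A'},\qquad X_z^3=D_A^3+\tfrac32(D_A^2)'+\tfrac12[D_A,D_{A'}]+D_{A''}.
$$
A primed quantity is a divergence and has zero mean. If the law of $z$ has cubic symmetry, the traceless matrix $\langle[A,A']\rangle$ commutes with the cubic group and therefore vanishes. Thus, on functions of $Q$,
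$$
\langle X_z\rangle=0,\qquad\langle X_z^2\rangle=\langle D_A^2\rangle,\qquad\langle X_z^3\rangle=\langle D_A^3\rangle . \tag{12}
$$
Only the last identity uses cubic symmetry.

### 4.2 Elimination of the velocity

Let $\mathcal G$ be the generator of $Y$, and let $\Pi$ be the average over its stationary law. Give the coordinates of $u_j$ the weight $j$. Then $\mathcal G$ does not raise the weighted degree of a polynomial.

On the finite-dimensional space of polynomials of bounded degree, $e^{t\mathcal G}$ converges to $\Pi$, hence converges exponentially. So $R=\int_0^\infty(e^{t\mathcal G}-\Pi)\,dt$ preserves polynomials, and $\mathcal GR=\Pi-1$.

Put $X=X_U$. On functions of $Q$ define the formal series
$$
\mathcal L=\sum_{m\ge1}\Pi X(RX)^m=\varepsilon^2\mathcal L_2+\varepsilon^4\mathcal L_4+\dots \tag{13}
$$
By homogeneity, $\mathcal L_n$ does not depend on $x$. It is a finite linear combination of products of the $D_A$. Odd orders vanish by the symmetry $u_j\mapsto(-1)^ju_j$, and $\mathcal L_2,\mathcal L_4$ do not depend on $M$.

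For $f=f(Q)$, the series $\widetilde f=\sum_{m\ge0}(RX)^mf$ satisfies $\widetilde f=f+RX\widetilde f$. Since $\Pi Xf=0$ by (12),
$$
(\mathcal G+X)\widetilde f=\Pi X\widetilde f=\mathcal Lf. \tag{14}
$$

Let $v$ be a Gaussian field with the law of $(-\Delta)^{-1}\sigma W(1)$. Its covariance equals $\int_{\mathbb R}\langle u_1(0)\otimes u_1(t)\rangle\,dt$ for the stationary $u_1$. Hence, by (12),
$$
\mathcal L_2=\tfrac12\langle D_{\nabla v}^2\rangle . \tag{15}
$$

### 4.3 Growth rates

Fix a unit vector $e$ and put $\xi^+=Qe$, $\xi^-=Q^{-T}e$. On functions of $\xi^+$ the operator $D_A$ acts as $A\xi\cdot\nabla_\xi$. On functions of $\xi^-$ it acts as $-A^T\xi\cdot\nabla_\xi$. Both actions descend to the sphere of directions.

In both cases $\mathcal L_2$ is elliptic on the sphere. Otherwise there would be non-zero vectors $\xi\perp\eta$ with $\eta\cdot\nabla v\,\xi=0$ almost surely. This means $(\eta\cdot\alpha)(p\cdot\xi)=0$ for every forced $p$ and every $\alpha\perp p$. The forced vectors span $\mathbb R^3$, so one of them has $p\cdot\xi\ne0$. Then $\eta\parallel p$, which contradicts $\eta\perp\xi$.

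Therefore $\mathcal L_2$ has unique invariant probability measures $\pi^\pm$ on the sphere, with smooth densities. For smooth $h$, the equation $\mathcal L_2\chi=h$ has a smooth solution exactly when $\int h\,d\pi^\pm=0$. Choose $f_0^\pm=\ln|\xi|+\chi^\pm(\xi/|\xi|)$ so that $\mathcal L_2f_0^\pm$ is constant. This fixes $f_0^\pm$ up to an additive constant. Put
$$
\ell^\pm(D)=\int Df_0^\pm\,d\pi^\pm . \tag{16}
$$
Solving $\mathcal L_2f_{n-2}=\Lambda_n-\sum_{4\le j\le n}\mathcal L_jf_{n-j}$ successively, we obtain smooth functions $f_2^\pm,f_4^\pm,\dots$ on the sphere and constants $\Lambda_n^\pm$ such that
$$
\mathcal L\sum_n\varepsilon^nf_n^\pm=\sum_n\varepsilon^n\Lambda_n^\pm,\qquad
\Lambda_2^\pm=\ell^\pm(\mathcal L_2),\qquad\Lambda_4^\pm=\ell^\pm(\mathcal L_4).
$$
Only even $n$ occur.

Apply (14) to this series and truncate $\widetilde f$ after order $\varepsilon^M$. Call the result $\Phi(Y,x,\xi)$. The quantities
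$$
\Phi-\ln|\xi|,\qquad\nabla_Y\Phi,\qquad\nabla_x\Phi,\qquad|\xi|\nabla_\xi\Phi,\qquad
\varepsilon^{-M-1}\Big[(\mathcal G+X_U)\Phi-\sum_{n\le M}\varepsilon^n\Lambda_n^\pm\Big]
$$
are bounded by a polynomial in $|Y|$, uniformly in $x$, $\xi$ and $\varepsilon\le1$.

The true paths $x(t)$ and $\xi^\pm(t)$ are adapted and absolutely continuous. By Itô's formula, $\Phi(Y(t),x(t),\xi^\pm(t))$ has drift $(\mathcal G+X_U)\Phi+X_r\Phi$, and its martingale part has variance $O(t)$. Since the flow preserves measure,
$$
\langle|X_r\Phi|\rangle\le C\langle\|r\|_1^2\rangle^{1/2}.
$$
Together with (10), this gives
$$
\limsup_{t\to\infty}\Big\langle\Big|\frac1t\ln|\xi^\pm(t)|-\sum_{n\le M}\varepsilon^n\Lambda_n^\pm\Big|\Big\rangle\le C_M\varepsilon^{M+1}. \tag{17}
$$
Let $e$ run over a basis. Then (17) also holds with $t^{-1}\ln|\xi^+|$ replaced by $\lambda_1(t)$, and with $t^{-1}\ln|\xi^-|$ replaced by $-\lambda_3(t)$. As $\det Q=1$, the expansion of $\lambda_2$ has coefficients $\Lambda_n^--\Lambda_n^+$.

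## 5. Time reversal

We now calculate the first two of these differences. Let $D^*$ be the formal adjoint with respect to Haar measure:
$$
(D_{A_1}\cdots D_{A_m})^*=(-1)^mD_{A_m}\cdots D_{A_1}.
$$
First we show that
$$
\ell^-(D)=\ell^+(D^*). \tag{18}
$$

Following an idea of Benoist and Quint [9], put $h^\pm(\xi)=\int\ln|\xi\cdot\eta|\,\pi^\mp(d\eta)$. The kernel is integrable and rotation invariant, and the densities are smooth. So $h^\pm-\ln|\xi|$ is a smooth function of the direction.

Let $\pi^-_t$ be the image of $\pi^-$ under the action of $e^{tA^T}$ on directions. Then
$$
h^+(e^{tA}\xi)=\int\ln|\xi\cdot\eta|\,\pi_t^-(d\eta)+\int\ln|e^{tA^T}\eta|\,\pi^-(d\eta).
$$
Differentiate twice at $t=0$ and average over $A=\nabla v$. The first term gives zero because $\pi^-$ is invariant. The second does not depend on $\xi$. Hence $\mathcal L_2h^+$ is constant, and we may take $f_0^+=h^+$. In the same way $f_0^-=h^-$.

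Now put $\phi(Q)=\iint\ln|\eta\cdot Q\xi|\,\pi^+(d\xi)\,\pi^-(d\eta)$. By (16), $\ell^+(D)$ and $\ell^-(D)$ are the values at $Q=1$ of $D$ applied to $\phi(Q)$ and to $\phi(Q^{-1})$. This proves (18).

By (15), $\mathcal L_2^*=\mathcal L_2$. Thus
$$
a:=\Lambda_2^+=\Lambda_2^-,\qquad c:=\Lambda_4^--\Lambda_4^+=-\ell^+(\mathcal L_4-\mathcal L_4^*). \tag{19}
$$
In the original units, (17) with $M=5$ gives (5). Taking $M$ large and using Markov's inequality gives (7).

It remains to find $c$. Split $\mathcal L_4=\mathcal T_2+\mathcal T_3+\mathcal T_4$ according to the number of factors $X$ in (13). Below, $X(t)=X_{U(t)}$ refers to the stationary solution of (9).

*Four factors.* The operator $\mathcal T_4=\Pi X_{u_1}(RX_{u_1})^3$ involves only the reversible Ornstein–Uhlenbeck process $u_1$. With respect to the product of its stationary law and $dx\,dQ$, the operator $R$ is symmetric and $X_{u_1}$ is antisymmetric. Hence $\mathcal T_4^*=\mathcal T_4$.

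*Two factors.* The operator $\mathcal T_2$ is the $\varepsilon^4$ coefficient of $\int_0^\infty\langle X(0)X(t)\rangle\,dt$. Taking the adjoint reverses the two factors. Their commutator is the lift of a homogeneous field, so its mean vanishes by (12). Hence $\mathcal T_2^*=\mathcal T_2$.

*Three factors.* Put $X_1=X(0)$, $X_2=X(s)$ and $X_3=X(s+t)$. Then $\mathcal T_3$ is the $\varepsilon^4$ coefficient of $\int_0^\infty\!\int_0^\infty\langle X_1X_2X_3\rangle\,ds\,dt$. The subtractions in $R$ contribute nothing, because $\Pi X$ annihilates functions of $Q$. In particular, the integrand decays exponentially.

The difference $\mathcal T_3-\mathcal T_3^*$ contains
$$
X_1X_2X_3+X_3X_2X_1=2\,{\rm Sym}(X_1,X_2,X_3)+\tfrac13[X_1,[X_2,X_3]]+\tfrac13[X_3,[X_2,X_1]],
$$
where Sym is the average over the six orderings. The double commutators have zero mean by (12). By stationarity, the ordered times give one sixth of the integral of the symmetric term over $\mathbb R^2$. At order $\varepsilon^4$ the field $u_2$ can occupy three positions. Therefore
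$$
\mathcal L_4-\mathcal L_4^*=\iint_{\mathbb R^2}\big\langle{\rm Sym}(X_{u_2(0)},X_{u_1(s)},X_{u_1(t)})\big\rangle\,ds\,dt. \tag{20}
$$

Insert $u_2(0)=-\int_0^\infty e^{t'\Delta}B(u_1(-t'),u_1(-t'))\,dt'$ and apply Wick's rule. The pairing inside $B$ vanishes by homogeneity. In the other two pairings, integration over $s$ and $t$ produces the covariance of $v$. So (20) equals $\langle{\rm Sym}(X_w,X_v,X_v)\rangle$, where
$$
w=-(-\Delta)^{-1}B(v,v).
$$
Apply the last identity in (12) to $z=v+\gamma w$ and take the terms linear in $\gamma$. This replaces each $X$ by the corresponding $D$. We arrive at
$$
c=-\langle\tau(\nabla w,\nabla v,\nabla v)\rangle, \tag{21}
$$
where $\tau$ is the symmetric trilinear form with $\tau(A,A,A)=\ell^+(D_A^3)$.

## 6. The Lyapunov spectrum

### 6.1 Isotropic averages

The covariance of the gradient is
$$
\langle\partial_jv_i\,\partial_lv_k\rangle=\sum_pg_p\,\hat p_j\hat p_l\,(\delta_{ik}-\hat p_i\hat p_k).
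$$
Under cubic symmetry it is determined by $\sum g_p\hat p_1^4=g(\frac15+\frac\theta3)$ and $\sum g_p\hat p_1^2\hat p_2^2=g(\frac1{15}-\frac\theta6)$. Thus $\mathcal L_2/g$ depends only on $\theta$, is affine in $\theta$, and is rotation invariant at $\theta=0$.

The range of $\theta$ is $[-\frac4{15},\frac25]$. Its ends correspond to forcing along the diagonals and along the axes, so $\mathcal L_2/g$ is elliptic on the whole interval. Hence $\pi^+$ and the normalized $\chi^+$ depend smoothly on $\theta$. It follows that $a/g$ and $\tau=\tau_\theta$ are Lipschitz functions of $\theta$, with absolute constants.

At $\theta=0$ the measure $\pi^+$ is uniform and $f_0^+=\ln|\xi|$. For a symmetric traceless matrix $J$, the spherical means of $\xi\cdot J^k\xi$, $(\xi\cdot J\xi)(\xi\cdot J^k\xi)$ and $(\xi\cdot J\xi)^3$ are $\frac13{\rm tr}J^k$, $\frac2{15}{\rm tr}J^{k+1}$ and $\frac8{105}{\rm tr}J^3$. Expanding $\frac12\ln(\xi\cdot e^{2J}\xi)$ gives
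$$
\int\ln|e^J\xi|\,\pi^+(d\xi)=\tfrac15{\rm tr}J^2+\tfrac2{35}{\rm tr}J^3+O(|J|^4).
$$
Take $e^{2J}=e^{tA^T}e^{tA}$, and let $S$ be the symmetric part of $A$. Then $J=tS+\frac{t^2}4[A^T,A]+O(t^3)$ and ${\rm tr}(S[A^T,A])=0$. Therefore
$$
\ell^+(D_A^2)=\tfrac25\,{\rm tr}S^2,\qquad\tau_0(A,A,A)=\tfrac{12}{35}\,{\rm tr}S^3 . \tag{22}
$$
For $A=\nabla v$ we have $\langle{\rm tr}S^2\rangle=g$, so $a=g/5$ at $\theta=0$.

By (21) and (22), the leading term of $\lambda_2$ is $-\frac4{35}$ times that of $\iint\langle{\rm tr}\,S(0)S(s)S(t)\rangle\,ds\,dt$. This agrees with the relation $\lambda_2=2F$ of [4].

### 6.2 The triad sum

Let $k=p+q$, and let $P_k$ be the projection onto $k^\perp$. Let $\alpha$ and $\beta$ run over orthonormal bases of $p^\perp$ and $q^\perp$. Wick's rule turns (21) into
$$
c=2\sum_{p\nparallel q}\frac{g_pg_q}{|p|^2|q|^2|k|^2}\sum_{\alpha,\beta}(\alpha\cdot q)\;\tau_\theta\big(P_k\beta\otimes k,\ \alpha\otimes p,\ \beta\otimes q\big). \tag{23}
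$$
Parallel pairs drop out because $\alpha\cdot q=0$ for them. Denote by $c_0$ the same sum with $\tau_0$ in place of $\tau_\theta$; we check below that it is (6). Since $|\alpha\cdot q|=|\alpha\cdot k|\le|k|$,
$$
|c-c_0|\le C|\theta|\Big(\sum_pg_p/|p|\Big)^2 \tag{24}
$$
with an absolute constant $C$.

To evaluate $c_0$, take in each basis one vector normal to the plane of $p,q$ and one vector in that plane. Only the in-plane $\alpha$ contributes, and for it $(\alpha\cdot q)^2=|q|^2(1-\mu^2)$.

If $\beta$ is also in the plane, the three symmetric parts are traceless symmetric $2\times2$ matrices. The trace of their product is zero. If $\beta$ is normal, that trace equals
$$
\tfrac18\big[(k\cdot\alpha)(p\cdot q)+(k\cdot p)(\alpha\cdot q)\big]=\tfrac18(\alpha\cdot q)\big(|p|^2+2p\cdot q\big).
$$
Using (22) and symmetrizing in $p$ and $q$, we get
$$
c_0=\frac3{35}\sum_{p\nparallel q}\frac{g_pg_q\,(1-\mu^2)\,(1+2\mu/\sqrt\kappa)}{|p+q|^2}. \tag{25}
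$$
Without the viscous factor $|p+q|^{-2}$, this is the type of sum that gives the initial growth of skewness in the calculation of Proudman and Reid [10]. That factor enhances the negative terms, so the sign needs an argument.

### 6.3 The sign

We have $|p+q|^2=(|p|^2+|q|^2)(1+\sqrt\kappa\,\mu)$. Averaging (25) over $q\mapsto-q$ gives the equality in (6).

Put $\psi(y)=(1-y)/(1-\kappa y)$ for $0\le y<1$, and $\psi(1)=0$. Since $\kappa\le1$, this function is non-increasing, and $\psi(\frac12)\ge\frac12$. The factors $\psi(y)-\psi(\frac12)$ and $1-2y$ never have opposite signs. Hence
$$
\psi(\mu^2)(1-2\mu^2)\ge\psi(\tfrac12)(1-2\mu^2).
$$
Fix $p$ and average $q$ over its orbit under the cubic group. The quantities $g_q$, $|q|$ and $\kappa$ do not change, and the mean of $\mu^2$ is $\frac13$. So the mean of the left side is at least $\frac16$. This proves the inequality in (6) for every $\theta$, and with it part (i).

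In case (ii), convergence of Riemann sums gives $\theta\to0$ as $L\to\infty$. All forced wave numbers are comparable to $L$. So (6) bounds $c_0$ below by a fixed positive multiple of $(\sum g_p/|p|)^2$. By (24), $c/c_0\to1$, and by Section 6.1, $5a/g\to1$. Theorem 1 is proved. ∎

### 6.4 Two examples

Let $\sigma_p=|p|^2$ on the 18 vectors with $|p|^2\le2$, and $\sigma_p=0$ otherwise. Then $g=30$ and $\theta=0$. The numerators in (25) add up as follows.

| $\lvert p+q\rvert^2$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| sum of numerators | −24 | 24 | 96 | 96 | 120 | 288 |

The sum in (25) is 116. Thus $a=6$ and $c=348/35$.

Now replace $-\nu\Delta$ by $\nu(-\Delta)^3$, and take $\sigma_p=|p|^6$ on the same modes. The derivation of (25) applies with $(-\Delta)^{-3}$ in the definitions of $v$ and $w$. The field $v$ is unchanged, and the denominator in (25) becomes $|p+q|^6$. The table gives a sum below $-13$, so now $c<0$.

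The leading term of the one-time moment $\langle{\rm tr}S^3\rangle$ of $U$ is nevertheless negative, as in turbulence. By the same Wick calculation it equals $-\frac34\varepsilon^4$ times the sum of the numerators with weights
$$
\frac{|p|^6|q|^6}{4\,(|p|^6+|q|^6+|p+q|^6)}.
$$
The negative terms contribute $-4.8$, while those with $|p+q|^2=4$ alone contribute $19.2$. So the sign of the one-time skewness does not determine the sign of $\lambda_2$. The positivity in Theorem 1 depends on the form of the viscous term.

## 7. Arbitrary viscosity

We return to the original units and consider (8) with fixed $\delta$. We have $b={\rm tr}\,\Sigma^2<\infty$ and $H^5\subset C^3$. Sobolev's inequality and interpolation give
$$
\|\Sigma^{-1}z\|\le\delta^{-1}\|z\|_2,\qquad\|B(z,z)\|_2\le C\|z\|_2\|z\|_3\le C\|z\|\,\|z\|_5 . \tag{26}
$$
The usual energy method gives a pathwise unique solution in $C([0,T];H)\cap L^2(0,T;H^5)$ for every $u(0)\in H$.

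Take either $\xi=\xi^+$ or $\xi=\xi^-$, and put $m=(x,\xi/|\xi|)\in\mathcal M=\mathbb T^3\times S^2$. The process $Z=(u,m)$ is Markov. Let $\mathcal P$ be its transition operator over time 2. We show that $\mathcal P$ has a spectral gap and depends analytically on $\nu$.

### 7.1 Exponential moments

Itô's formula gives $d\|u\|^2\le(b-2\delta\|u\|_5^2)\,dt+dN$, where the martingale $N$ has quadratic variation $d[N]\le4b\|u\|^2dt$. For $0<\gamma\le\delta/(2b)$ and $s\le t$, the processes
$$
\exp\big(\gamma e^{\delta(s-t)}\|u(s)\|^2-\gamma bs\big),\qquad
\exp\Big(\gamma\|u(s)\|^2+\gamma\delta\int_0^s\|u\|_5^2-\gamma bs\Big)
$$
are therefore supermartingales. Hence
$$
\big\langle e^{\gamma\|u(t)\|^2}\big\rangle\le e^{\gamma bt+\gamma e^{-\delta t}\|u(0)\|^2},\qquad
\big\langle e^{\gamma\delta\int_0^t\|u\|_5^2}\big\rangle\le e^{\gamma bt+\gamma\|u(0)\|^2}. \tag{27}
$$
Put $V=\exp(\delta\|u\|^2/4b)$ and $\vartheta=e^{-2\delta}<1$. Then, for some $K$,
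$$
\mathcal PV\le(\mathcal PV^2)^{1/2}\le CV^\vartheta\le\tfrac12V+K. \tag{28}
$$
In particular, $\mathcal P^nV^2(Z)$ is bounded in $n$ for each $Z$.

### 7.2 The spectral gap

We first show that $\mathcal P(Z,\cdot)$ and $\mathcal P(Z',\cdot)$ have a common part of mass at least some $\alpha>0$ whenever $V(Z)+V(Z')\le8K$. The comparison with a linear equation follows the approach of [11].

Let $\mathcal A=-\nu\Delta+\delta(-\Delta)^5$, and let $z$ solve $dz+\mathcal Az\,dt=\Sigma\,dW$ with $z(0)=0$. Choose a smooth function $\chi(t)$ equal to 1 on $[0,\frac12]$ and to 0 on $[1,2]$. Put
$$
\tilde u=z+\chi(t)e^{-t\mathcal A}u(0).
$$
Let $\widetilde{\mathcal P}(Z,\cdot)$ be the law at time 2 of $\tilde u$ and the point of $\mathcal M$ that it carries.

The field $\tilde u$ solves (8) with $dW$ replaced by $dW+h\,dt$, where
$$
h=\Sigma^{-1}\big(\chi'e^{-t\mathcal A}u(0)+B(\tilde u,\tilde u)\big).
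$$
By (26), $\int_0^2\|h\|^2$ is bounded in probability, uniformly for $V(Z)\le8K$. Given $\eta>0$, stop $h$ when this integral reaches a large level, and apply Girsanov's theorem. Outside an event of probability $\eta$, no stopping occurs and the density is at least some $c_\eta>0$. By pathwise uniqueness,
$$
\mathcal P(Z,\cdot)\ge c_\eta\big(\widetilde{\mathcal P}(Z,\cdot)-\mathfrak r_Z\big), \tag{29}
$$
where $\mathfrak r_Z$ is a positive measure of mass at most $\eta$. It is therefore enough to find a non-zero measure lying below every $\widetilde{\mathcal P}(Z,\cdot)$, and to take $\eta$ less than half its mass.

For a velocity $y\in\mathcal Y=L^2(1,2;H^5\cap H)$, let $\Psi(y,m)$ be the position at time 2 of the point that is at $m$ at time 1. The map $\Psi$ is $C^1$. Let $\mathcal C\subset\mathcal Y$ consist of the smooth fields that contain only modes with $|p|=1$ and are compactly supported in the time interval $(1,2)$.

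The lifts of these modes span the tangent space of $\mathcal M$ everywhere. Indeed, cosine modes centred at $x$ move $x$ alone, and sine modes move the direction alone, as in Section 4.3. So every smooth path in $\mathcal M$ that is constant near its ends is generated by an element of $\mathcal C$, depending smoothly on the path.

Fix $m_*\in\mathcal M$. For each $m$, use paths from $m$ whose end point varies near $m_*$. We obtain $y_m\in\mathcal C$ with $\Psi(y_m,m)=m_*$, and a five-dimensional space $E_m\subset\mathcal C$ on which $\partial_y\Psi(y_m,m)$ is invertible.

Apply the inverse function theorem with parameters. For all $(y,m')$ near $(y_m,m)$, the image of the uniform measure on the unit ball of $E_m$ under $y'\mapsto\Psi(y+y',m')$ dominates a fixed positive multiple of volume near $m_*$.

Cover $\mathcal M$ by finitely many of the resulting neighbourhoods. Let $E$ be the span of the corresponding $y_m$ and $E_m$, and let $G$ be a non-degenerate Gaussian vector in $E$. Its density is bounded below on bounded sets. Integrating along the directions $E_m$, we find $r_0,c_1>0$ and a neighbourhood $O$ of $m_*$ such that
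$$
{\rm Law}\,\Psi(y+G,m)\ge c_1\,{\rm vol}|_O\qquad\text{for all }m\in\mathcal M,\ \|y\|_{\mathcal Y}<r_0. \tag{30}
$$

Extended by zero, $E$ lies in the Cameron–Martin space of $z$. So $z=z^\perp+G$, where $G$ is such a Gaussian vector and is independent of $z^\perp$. Since $G$ vanishes on $[0,1]$ and at time 2, both the position at time 1 and $\tilde u(2)=z^\perp(2)$ are functions of $z^\perp$. Conditioning on $z^\perp$ and using (30), we get
$$
\widetilde{\mathcal P}(Z,\cdot)\ge c_1\,\mathbf P\big(z^\perp(2)\in\cdot\,,\ \|z^\perp\|_{\mathcal Y}<r_0\big)\otimes{\rm vol}|_O .
$$
The right side does not depend on $Z$. It is non-zero because a centred Gaussian measure charges every ball around the origin. This proves the existence of $\alpha$.

We conclude by the argument of Hairer and Mattingly [12]. Put $\beta=\alpha/(2K)$ and define the distance $d(Z,Z')=2+\beta V(Z)+\beta V(Z')$ for $Z\ne Z'$. Write $\bar V=V(Z)+V(Z')$. After one step of a maximal coupling, (28) bounds the mean distance by

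- $2-\alpha+\frac12\beta\bar V$ if $\bar V\le8K$;
- $2+\frac34\beta\bar V$ if $\bar V>8K$.

Both bounds are at most a fixed fraction, less than 1, of $d(Z,Z')$. So $\mathcal P$ contracts the Lipschitz seminorm of $d$.

Let $\mathcal B$ be the space of measurable functions with finite norm $\sup|f|/V$. The Lipschitz seminorm is equivalent to the norm of $\mathcal B$ modulo constants. Therefore $\mathcal P^n$ converges exponentially, in operator norm on $\mathcal B$, to the average over an invariant probability measure $\mathfrak p_\nu$.

### 7.3 Existence of the exponents

Let $I_j$ be the increment of $\ln|\xi|$ over $[2j-2,2j]$, and let $h(Z)=\langle I_1\rangle_Z$. The oscillation of $\ln|\xi|$ on this interval is at most $C\int\|u\|_5$. Thus $\langle I_1^2\rangle_Z\le C(1+\|u\|^2)$, and $h\in\mathcal B$.

By the spectral gap, the equation $f-\mathcal Pf=h-\mathfrak p_\nu(h)$ has a solution $f\in\mathcal B$. The variables
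$$
I_j+f(Z(2j))-f(Z(2j-2))-\mathfrak p_\nu(h)
$$
are martingale differences, bounded in $L^2$ by (28). The strong law for martingales and the Borel–Cantelli lemma give
$$
t^{-1}\ln|\xi(t)|\to\tfrac12\,\mathfrak p_\nu(h)
$$
almost surely, for every initial state. Letting $e$ run over a basis identifies this limit as $\lambda_1$ for $\xi^+$ and as $-\lambda_3$ for $\xi^-$.

### 7.4 Analyticity

A change of viscosity can be written as a change of probability. This is the setting in which Peres [13] proved analyticity for independent matrices.

Fix $\nu\ge0$ and put
$$
N=\int_0^2(\Sigma^{-1}\Delta u,dW),\qquad\mathcal E_\zeta=\exp\big(\zeta N-\tfrac12\zeta^2[N]\big).
$$
By (26), $[N]\le\delta^{-2}\int_0^2\|u\|_5^2$. For complex $\zeta$ and sufficiently small $\zeta_0$, the Cauchy–Schwarz inequality and (27) give
$$
\Big\langle\sup_{|\zeta|\le\zeta_0}|\mathcal E_\zeta|^2\Big\rangle_Z
\le\sum_\pm\big\langle e^{\pm2\zeta_0N+\zeta_0^2[N]}\big\rangle_Z
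\le2\big\langle e^{10\zeta_0^2[N]}\big\rangle_Z^{1/2}\le CV(Z)^{2(1-\vartheta)}.
$$
Define
$$
\mathcal P_\zeta f(Z)=\langle\mathcal E_\zeta f(Z(2))\rangle_Z,\qquad h_\zeta(Z)=\langle\mathcal E_\zeta I_1\rangle_Z .
$$
By the last bound and (28), the operators $\mathcal P_\zeta$ on $\mathcal B$ and the functions $h_\zeta\in\mathcal B$ are uniformly bounded for $|\zeta|\le\zeta_0$. They are analytic pointwise, hence analytic in norm by Cauchy's estimates.

For small real $\zeta$, Novikov's condition holds by (27). So, when $\nu+\zeta\ge0$, they are the operator $\mathcal P$ and the function $h$ at viscosity $\nu+\zeta$.

The eigenvalue 1 of $\mathcal P$ is simple and isolated. Its Riesz projection therefore continues analytically in $\zeta$ and keeps rank one. At these real $\zeta$ it is the average over $\mathfrak p_{\nu+\zeta}$. Applying it to $h_\zeta$ shows that $\lambda_1$ and $\lambda_3$ are analytic. So is $\lambda_2=-\lambda_1-\lambda_3$.

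### 7.5 Non-vanishing

It remains to find one viscosity at which $\lambda_2\ne0$. Let $\nu\ge1$, and repeat Section 3 for equation (8), with the same $U$. The relative energy inequality acquires two further terms:
$$
-\frac{2\delta}\nu\big((-\Delta)^5u,r\big)\le\delta\|U\|_5^2,\qquad\varepsilon^2\delta^2\,{\rm tr}\,\Delta^{-2}.
$$
The inequalities (2) hold with $b$ in place of ${\rm tr}\,\sigma^2$, and $b$ is bounded for $\delta\le1$. Thus the right side of (10) increases by $C\delta$, and that of (17) by $C\sqrt\delta$, with $C$ independent of $\delta$ and $\nu$. By Fatou's lemma,
$$
|\lambda_2-c\nu^{-5}|\le C\big(\nu^{-8}+\nu\sqrt\delta\big).
$$
If $c>0$, choose first a large $\nu$ and then a small $\delta_0$. At this viscosity $\lambda_2>0$ for every $\delta\le\delta_0$.

An analytic function on $[0,\infty)$ that is not identically zero has finitely many zeros in each bounded interval. Where $\lambda_2\ne0$, the ordering and the zero sum give $\lambda_1>0>\lambda_3$. Theorem 2 is proved. ∎

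## 8. Conclusion

For the white-in-time isotropic forces considered here, the asymmetry of the Lyapunov spectrum has been derived from the equation of motion. At small Reynolds number, the reversible contributions to $\lambda_2$ cancel by the duality (18). What remains is the triad sum (25), which is positive by (6). Thus fluid elements become sheets for every weak solution, up to the small probability in (7). The example of Section 6.4 shows that this sign can be reversed by changing the dissipation, while the skewness keeps its usual sign.

For the weakly regularized equation (8), the asymmetry persists at all viscosities outside a discrete set, including arbitrarily small ones. The argument does not exclude a change of sign at the exceptional values. Positivity of $\lambda_2$ in developed turbulence remains open.

## References

1. E. Balkovsky, A. Fouxon, Universal long-time properties of Lagrangian statistics in the Batchelor regime and their application to the passive scalar problem, Phys. Rev. E 60 (1999) 4164.
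2. S. S. Girimaji, S. B. Pope, Material-element deformation in isotropic turbulence, J. Fluid Mech. 220 (1990) 427.
3. P. L. Johnson, C. Meneveau, Large-deviation joint statistics of the finite-time Lyapunov spectrum in isotropic turbulence, Phys. Fluids 27 (2015) 085110.
4. A. S. Il'yn, V. A. Sirota, K. P. Zybin, Statistical properties of the T-exponential of isotropically distributed random matrices, arXiv:1506.02056.
5. J. Bedrossian, A. Blumenthal, S. Punshon-Smith, Lagrangian chaos and scalar advection in stochastic fluid mechanics, J. Eur. Math. Soc. 24 (2022) 1893; arXiv:1809.06484.
6. F. Flandoli, M. Romito, Markov selections for the 3D stochastic Navier–Stokes equations, Probab. Theory Relat. Fields 140 (2008) 407.
7. R. J. DiPerna, P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, Invent. Math. 98 (1989) 511.
8. L. Arnold, G. Papanicolaou, V. Wihstutz, Asymptotic analysis of the Lyapunov exponent and rotation number of the random oscillator and applications, SIAM J. Appl. Math. 46 (1986) 427.
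9. Y. Benoist, J.-F. Quint, Central limit theorem for linear groups, Ann. Probab. 44 (2016) 1308.
10. I. Proudman, W. H. Reid, On the decay of a normally distributed and homogeneous turbulent velocity field, Phil. Trans. R. Soc. A 247 (1954) 163.
11. J. C. Mattingly, T. M. Suidan, The small scales of the stochastic Navier–Stokes equations under rough forcing, J. Stat. Phys. 118 (2005) 343.
12. M. Hairer, J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, Progr. Probab. 63 (2011) 109.
13. Y. Peres, Domains of analytic continuation for the top Lyapunov exponent, Ann. Inst. H. Poincaré Probab. Statist. 28 (1992) 131.
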